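# Fair Sharing with ε Extra Capacity Is (1+1/ε)-Competitive on Every Convex Capacity Region under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network usually shares its capacity fairly because it does not know the flow sizes, yet it is judged by its mean flow completion time (FCT). We bound the efficiency lost in this way on an arbitrary convex capacity region, for Poisson arrivals and arbitrary size distributions with finite means. We construct an allocation rule that uses neither flow sizes nor traffic statistics and is proportionally fair within a factor of two. With capacity scaled by $1+\varepsilon$, its long-run mean FCT is at most $1+1/\varepsilon$ times that of the offline optimum, which knows all sizes and future arrivals. The ratio does not depend on the topology, the number of classes, or the load. A randomized preemptive version achieves the same mean FCT using only extreme allocations, so it applies to indivisible resources. The classic balanced fairness satisfies the guarantee with ratio $O(\varepsilon^{-1}\log(2/\varepsilon))$. Among schedulers whose mean FCT is proportional to flow size, the ratio $1+1/\varepsilon$ is optimal up to a logarithmic factor.

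**KEYWORDS:** Online resource allocation, fairness, flow completion time, insensitivity, resource augmentation

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Efficiency via Fairness.* Utility maximization [2, 3] traditionally treats fairness and efficiency as competing goals. Wang, Ye, Lin, and Lui [1] argue that, in an unknown environment, fairness can be the means of achieving efficiency. They tune the weights and the fairness level of an alpha-fair allocation and obtain sub-linear regret. Their first application is flow scheduling, where the aim is to reduce the mean FCT and avoid starvation without knowing flow sizes.

*1.1.2 Flow Completion Time.* The guarantee in [1] concerns one link, a linear proxy for the FCT, and the best fixed division of bandwidth. An operator cares about the FCT itself, over an entire network, compared with the best possible schedule. This comparison is difficult. Giving priority to short flows can destabilize a network that has sufficient capacity [4], and optimal policies are known only in special cases [5, 6].

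*1.1.3 Fairness versus Clairvoyance.* On one link, a little extra speed compensates for unknown sizes [7]. On general capacity regions this fails under adversarial arrivals: no deterministic size-blind scheduler has a constant competitive ratio at any constant speed [8]. For Poisson arrivals, however, numerical studies of small networks suggest that fair allocations lose little [5, 6]. This raises two questions.

**QUESTION 1.** *Under Poisson arrivals, can a fair rule with slightly more capacity stay within a constant factor of the clairvoyant optimum on every network?*

**QUESTION 2.** *How does this factor depend on the extra capacity, and can a large network make it much worse than a single link does?*

### 1.2 Main Results and Key Contributions

We consider Poisson arrivals, preemptive service, and the unweighted long-run mean FCT. The online scheduler has $1+\varepsilon$ times the capacity of the offline benchmark.

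- *Efficiency on Every Network:* We propose the Equal-Merit (EM) framework, whose mean FCT is at most $1+1/\varepsilon$ times the offline optimum (Theorem 1).
- *Fairness:* Its deterministic version guarantees each flow an equal time share of its stand-alone rate and is proportionally fair within a factor of two. Within each class, the mean FCT is proportional to size (Propositions 1 and 2).
- *Indivisible Resources:* Its randomized version uses only extreme allocations, such as matchings, and has the same mean FCT. For the FCT objective, this addresses the indivisible case left open in [1].
- *Balanced Fairness:* The allocation of Bonald and Proutière [9] has ratio $O(\varepsilon^{-1}\log(2/\varepsilon))$ for $\varepsilon\le1$ (Theorem 2).
- *Near-Optimal Tradeoff:* Every scheduler whose mean FCT is proportional to size has ratio $\Omega(1/(\varepsilon\log(1/\varepsilon)))$, already on one link (Theorem 3).

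Section 2 discusses related work, and Section 3 gives the model. Section 4 presents the framework and the results, which Section 5 applies. Section 6 concludes. The Appendix contains all proofs.

## 2 LITERATURE REVIEW

Table 1 summarizes the two closest lines of work.

**Table 1: Guarantees on mean delay**

| Literature | Capacity region | Arrivals | Type of result |
|---|---|---|---|
| [5, 6] | Small networks | Poisson | Structure of optimal policies, numerical comparisons |
| [9, 10, 14] | General | Poisson | Exact formulas and absolute bounds |
| [7, 8, 15, 16] | Structured | Adversarial | Constant ratio with extra speed |
| [8] | General | Adversarial | Deterministic impossibility at constant speed |
| This paper | General | Poisson | Ratio $1+1/\varepsilon$ at speed $1+\varepsilon$ |

### 2.1 Stochastic Bandwidth Sharing

Bonald and Proutière [9] characterize the allocations whose steady state depends on the size distributions only through their means, and introduce balanced fairness. See [10] for convex regions and [11] for general size distributions. Massoulié [12] and Walton [13] connect these *insensitive* allocations to proportional fairness.

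Shah, Walton, and Zhong [14] use an insensitive allocation to bound queue sizes in terms of the number of constraints. Their bound has the optimal heavy-traffic scaling for switches with unit-size packets. To our knowledge, no earlier result compares a size-blind rule with the clairvoyant optimum by a factor independent of the network.

### 2.2 Non-Clairvoyant Scheduling

Kalyanasundaram and Pruhs [7] introduce speed augmentation as a substitute for size information. Im, Kulkarni, and Munagala [8] study general polytopes. Besides the impossibility above, they give positive results under a monotonicity condition. Recent work [15, 16] extends single-machine guarantees to broad structured families of polytopes.

### 2.3 Approach of This Paper

We use balance functions [9], max-weight allocation [17], and time-indexed dual fitting [18]. The new ingredient is a dual solution that is itself a Markov process and has the same stationary law as the fair network. It yields a lower bound on the offline optimum without a monotonicity or substitutes condition.

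## 3 SYSTEM MODEL

### 3.1 Online Allocation Problem

*3.1.1 Allocation Decision.* There are $N$ flow classes. Flow $i$ has class $c_i$, size $p_i>0$, and arrival time $t_i$, where $t_1<t_2<\cdots$. For a finite set $S$ of flows, let $\mathcal X(S)\subset\mathbb R_+^S$ be the set of feasible rate vectors.

**Assumption 1.** *Each $\mathcal X(S)$ is compact, convex, and closed under decreasing coordinates within $\mathbb R_+^S$. It depends on the flows only through their classes. A vector $x$ belongs to $\mathcal X(S\setminus i)$ if and only if $(x,0)\in\mathcal X(S)$. A class-$n$ flow alone has maximum rate $a_n>0$.*

This covers multi-link networks, switches, wireless interference, multi-resource clusters, and per-flow rate limits. A scheduler with *capacity factor* $s$ selects rates in $s\mathcal X(S)$ for the set $S$ of active flows. It may change them at any time.

*3.1.2 Traffic.* The system starts empty and receives the following input.

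**Assumption 2.** *Class-$n$ flows arrive as independent Poisson processes with rates $\lambda_n>0$. Their sizes are independent, with law $G_n$ and finite mean. The loads $\rho_n=\lambda_n\int p\,G_n(dp)$ are admissible: for every $\theta<1$, there are $S$ and $x\in\mathcal X(S)$ giving each class $n$ total rate at least $\theta\rho_n$.*

Admissibility is necessary for a scheduler with factor one to keep up with the input. We write $\Lambda=\sum_n\lambda_n$.

*3.1.3 Offline Benchmark.* Let $F_i$ be the time from the arrival of flow $i$ to its completion. A scheduler's mean FCT is
$$D=\lim_{k\to\infty}\frac1k\sum_{i=1}^kF_i .$$

**Definition 1.** *Let $\mathrm{OPT}_k$ be the infimum of $\sum_{i\le k}F_i$ over all schedules of the first $k$ flows with capacity factor one, given all arrival times and sizes. The offline benchmark is $D^\star=\liminf_k\mathrm{OPT}_k/k$.*

The benchmark is not required to be fair.

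### 3.2 Fairness Criteria

An allocation $x$ is *proportionally fair* if $\sum_{i\in S}z_i/x_i\le|S|$ for every feasible $z$ [2]. We call it *proportionally fair within a factor of two* if this holds with $2|S|$ on the right.

We express freedom from starvation through equal mean slowdown, a criterion familiar from single-server queues [19].

**Definition 2.** *A scheduler is size-neutral if there are constants $\gamma_n$ with the following property. For every set $B$ with $G_n(B)>0$, the long-run mean FCT of class-$n$ flows with sizes in $B$ is almost surely $\gamma_n$ times their mean size.*

### 3.3 Problem Formulation

We seek a fair scheduler that observes only the classes of the active flows. With factor $s=1+\varepsilon$, its ratio $D/D^\star$ should be bounded by a function of $\varepsilon$ alone.

## 4 EQUAL-MERIT FRAMEWORK

### 4.1 Core Idea

For weights $w\in\mathbb R_+^S$, define
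$$h(w)=\max_{x\in\mathcal X(S)}\sum_{i\in S}w_ix_i,\qquad H(w)=s\,h(w).\tag{1}$$
Thus $H$ is the optimal weighted alpha-fair utility at $\alpha=0$. It is convex, nondecreasing, and positively homogeneous. Adding a flow of weight zero leaves it unchanged. Wherever it is differentiable, $\nabla H(w)$ is the unique maximizer over $s\mathcal X(S)$.

We give every arriving flow the same merit in distribution. Its weight is chosen so that it raises $H$ by an independent exponential random variable of mean one. These weights can be used in two ways.

- **Service:** Keep each weight fixed, and serve the max-weight allocation until the flow completes.
- **Pricing:** Serve nothing, and let the weight of flow $i$ fall at rate $1/p_i$ until it reaches zero.

The first use is a scheduler. The second appears only in the analysis, where it bounds the FCT of every schedule from below. We show that the two processes have the same stationary distribution of classes and weights.

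### 4.2 Framework Design

*4.2.1 Indivisible Allocation.* Algorithm 1 states the first use precisely.

**Algorithm 1: EM-Max**

1. Maintain the active set $S$ and its weights $w$.
2. When a flow arrives, draw an independent $E\sim\mathrm{Exp}(1)$. Give the flow the weight $W$ that solves
$$H(w,W)-H(w)=E.\tag{2}$$
3. When a flow completes, delete it and its weight.
4. After either event, adopt an extreme point of $s\mathcal X(S)$ that maximizes $\sum_iw_ix_i$. Break ties by a fixed measurable rule.

The left side of (2) is convex and nondecreasing in $W$, vanishes at zero, and is unbounded. Hence (2) has a unique positive solution.

*4.2.2 Divisible Allocation.* Averaging over the weights gives a deterministic rule, **EM-Share**:
$$\Phi_s(S)=\int_{\mathbb R_+^S}e^{-H(w)}\,dw,\qquad x_i(S)=\frac{\Phi_s(S\setminus i)}{\Phi_s(S)},\tag{3}$$
where $\Phi_s(\emptyset)=1$. The integral is finite because $h(w)\ge\max_i a_{c_i}w_i$.

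**Proposition 1.** *Under Assumption 1, for every nonempty $S$ the rates (3) satisfy:*

1. *$x(S)\in s\mathcal X(S)$, and flows of the same class receive equal rates;*
2. *$x_i(S)\ge s\,a_{c_i}/|S|$ for every $i\in S$;*
3. *$\sum_{i\in S}z_i/x_i(S)\le2|S|$ for every $z\in s\mathcal X(S)$.*

**Remark 1.** *Neither rule uses flow sizes, size distributions, or arrival rates.*

### 4.3 Performance Analysis

Write $\Phi_s(\mathbf k)$ for $\Phi_s(S)$ when $S$ has class counts $\mathbf k\in\mathbb Z_+^N$. Define
$$Z(s)=\sum_{\mathbf k}\Phi_s(\mathbf k)\prod_n\frac{\rho_n^{k_n}}{k_n!},\qquad L(s)=\frac1{Z(s)}\sum_{\mathbf k}|\mathbf k|\,\Phi_s(\mathbf k)\prod_n\frac{\rho_n^{k_n}}{k_n!}.\tag{4}$$

**Proposition 2.** *Under Assumptions 1 and 2, for every $s>1$, EM-Max and EM-Share are size-neutral. Both have $D=L(s)/\Lambda<\infty$ almost surely.*

Let $\omega_t$ be the collection of positive weights in the pricing process. The central step is the inequality
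$$\mathrm{OPT}_k\ \ge\ \int_0^{t_{k+1}}\big(|\omega_t|-h(\omega_t)\big)\,dt,\tag{5}$$
which holds whenever arrival $k+1$ finds the pricing process empty. The long-run mean of $|\omega_t|$ is $L(s)$. By homogeneity, the long-run mean of $h(\omega_t)$ is exactly $L(s)/s$. This gives our main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$, EM-Max and EM-Share with capacity factor $1+\varepsilon$ satisfy*
$$D\le\Big(1+\frac1\varepsilon\Big)D^\star\quad\text{almost surely.}\tag{6}$$

For example, with twice the capacity, the mean FCT is at most twice the offline optimum on every network.

**Remark 2.** *The lower bound $\Lambda D^\star\ge(1-1/s)L(s)$ depends on the traffic only through the loads. It therefore limits the gain from size-based scheduling for all size distributions at once.*

The result also transfers to an existing fairness notion. *Balanced fairness* [9, 10] serves flow $i$ at rate $\Psi_s(S\setminus i)/\Psi_s(S)$. Here $\Psi_s(\emptyset)=1$, and $\Psi_s(S)$ is the smallest positive number that places these rates in $s\mathcal X(S)$.

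**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1$, balanced fairness with capacity factor $1+\varepsilon$ satisfies*
$$D\le\frac4\varepsilon\Big(3+\ln\frac2\varepsilon\Big)D^\star\quad\text{almost surely.}$$

Finally, size-neutral schedulers cannot do much better than (6).

**Theorem 3.** *For $0<\varepsilon\le1/2$, there is a single-link, single-class instance satisfying Assumptions 1 and 2 on which every size-neutral scheduler with capacity factor at most $1+\varepsilon$, even a clairvoyant one, has*
$$D\ge\frac{D^\star}{8\varepsilon\lceil\log_2(1/\varepsilon)\rceil}.$$

**Remark 3.** *Without extra capacity, the worst-case price of size-neutrality is unbounded. With extra capacity $\varepsilon$, its worst case over all networks is within a factor $O(\log(1/\varepsilon))$ of its worst case on one link.*

## 5 APPLICATIONS

### 5.1 Bandwidth Sharing

On one unit-capacity link, $h(w)=\max_iw_i$ and $\Phi_s(S)=|S|!/s^{|S|}$. EM-Share is then processor sharing, and EM-Max is preemptive last-come-first-served. The framework extends these two classic insensitive disciplines [20] to arbitrary capacity regions.

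For a network with routing matrix $A$ and link capacities $b$, linear programming duality gives
$$h(w)=\min\{b^\top\mu:\ \mu\ge0,\ (A^\top\mu)_{c_i}\ge w_i\text{ for all }i\in S\}.$$
The weight of a new class-$n$ flow is the maximum of $(A^\top\mu)_n$ under the same constraints and $b^\top\mu\le h(w)+E/s$. EM-Max thus solves two linear programs per arrival and one per departure.

### 5.2 Switches and Wireless Networks

Suppose that a set of flows can be served together at unit rate exactly when no two of them conflict. Let $\mathcal X(S)$ be the convex hull of the indicator vectors of these sets. Then (2) becomes
$$W=h(w)-h(w')+E/s,$$
where $w'$ omits the flows that conflict with the new one. The weight is the utility that the flow would displace, plus an exponential bonus.

In an input-queued switch, EM-Max always serves a single matching and changes it only at arrivals and departures. For a general conflict graph, Theorem 1 still holds, but the algorithm needs maximum-weight independent sets.

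## 6 CONCLUSION AND FUTURE WORK

Under Poisson arrivals, a fair size-blind rule with $\varepsilon$ extra capacity has mean FCT within a factor $1+1/\varepsilon$ of the offline optimum on every convex capacity region. The proof uses the fair network's stationary distribution to construct a lower bound on all schedules. We have not proved such a guarantee for exact proportional fairness or for weighted FCT. These extensions, and the logarithmic gap between Theorems 1 and 3, remain open.

## APPENDIX: PROOFS

Homogeneity gives $\Phi_s(S)=s^{-|S|}\Phi_1(S)$. Differentiating in $s$ yields
$$\int_{\mathbb R_+^S}H(w)e^{-H(w)}\,dw=|S|\,\Phi_s(S).\tag{7}$$

### A.1 Proof of Proposition 1

Let $w$ have density $e^{-H}/\Phi_s(S)$.

*Part 1.* Integrating first over $w_i$ gives $\int\partial_iH\,e^{-H}dw=\Phi_s(S\setminus i)$. Hence $x(S)=\mathbb E[\nabla H(w)]$, which lies in the compact convex set $s\mathcal X(S)$. Equality within a class follows from symmetry.

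*Part 2.* Put $H'=H(w_{-i})$. Since $H(w)\ge\max\{H',sa_{c_i}w_i\}$,
$$\int_0^\infty e^{-H(w)}dw_i\le\frac{(1+H')e^{-H'}}{sa_{c_i}}.$$
Integrating over $w_{-i}$ and applying (7) to $S\setminus i$ gives $\Phi_s(S)\le|S|\,\Phi_s(S\setminus i)/(sa_{c_i})$.

*Part 3.* The marginal density of $w_i$ is nonincreasing and equals $x_i(S)$ at zero. A density on $\mathbb R_+$ bounded by $x_i(S)$ has mean at least $1/(2x_i(S))$. Therefore, by (7),
$$\sum_i\frac{z_i}{2x_i(S)}\le\mathbb E\sum_iz_iw_i\le\mathbb E H(w)=|S|.\qquad\blacksquare$$

### A.2 The Normalizing Constant

**Lemma 1.** *For $s>1$, both $Z(s)$ and $L(s)$ are finite. The function $L$ is nonincreasing, and*
$$\ln Z(s)=\int_s^\infty L(v)\,\frac{dv}v.\tag{8}$$

*Proof.* Choose $\theta\in(1/s,1)$. By admissibility, symmetry, and convexity, there are integers $K_n\ge1$ such that $K_n$ flows of each class $n$ can be served simultaneously, each at rate $\theta\rho_n/K_n$.

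Given any $S$, sort the class-$n$ weights as $w^{(1)}\ge\dots\ge w^{(k_n)}$. Put $w^{(k_n+1)}=0$ and $d_{n,l}=w^{(l)}-w^{(l+1)}$. Serving the $K_n$ heaviest flows in each class, or all of them if there are fewer, shows that
$$h(w)\ge\sum_n\frac{\theta\rho_n}{K_n}\sum_{l=1}^{k_n}\min(l,K_n)\,d_{n,l}.$$
Integrate over the gaps $d_{n,l}$. The $k_n!$ orderings cancel the factorials in (4), so
$$Z(s)\le\prod_n\sum_{k\ge0}\prod_{l=1}^k\frac{K_n}{s\theta\min(l,K_n)}<\infty.$$

Thus $Z$ is a power series in $1/s$ with nonnegative coefficients and constant term one, and it converges for all $s>1$. Termwise differentiation gives $L=-d\ln Z/d\ln s<\infty$. The function $\ln Z$ is convex in $\ln s$ and tends to zero as $s\to\infty$. The remaining claims follow. ∎

### A.3 One Stationary Law for Two Processes

A *particle* $(c,p,w,r)$ consists of a class, a size, a weight $w>0$, and a residual size $r\in(0,p]$. Let
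$$\nu=\lambda_c\,G_c(dp)\,dw\,dr .$$
Define a law $Q$ on finite collections $\omega$ of particles by
$$Qf=\frac1{Z(s)}\sum_{k\ge0}\frac1{k!}\int f(\omega)\,e^{-H(\omega)}\,d\nu^{\otimes k}.\tag{9}$$
Integrating out $(p,r)$ gives a factor $\rho_c$ for each particle, so $Q$ is a probability law. By (4) and (7),
$$Q|\omega|=L(s),\qquad Qh=L(s)/s.\tag{10}$$

In both processes below, each arriving flow adds a particle whose weight is given by (2), applied to the current weights of that process.

- In the **service process**, a particle starts with $r_i=p_i$. Its residual falls at the rate selected by EM-Max, and it leaves when $r_i=0$.
- In the **pricing process**, $w_i$ falls at rate $1/p_i$, and the particle leaves when $w_i=0$. Residuals play no role. We integrate them out of $Q$, which replaces $\nu$ by $\lambda_c\,p\,G_c(dp)\,dw$.

**Lemma 2.** *Start either process empty. The arrivals that find it empty divide it into i.i.d. cycles, each with a finite mean number of arrivals. For every measurable $f\ge0$ with $Qf<\infty$,*
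$$\frac1k\int_0^{t_{k+1}}f(\omega_t)\,dt\longrightarrow\frac{Qf}{\Lambda}\quad\text{almost surely.}\tag{11}$$

*Proof.* We first show that $Q$ is invariant for the chain of states seen just before arrivals.

*Step 1: Reduction.* Let $\varphi_t$ be the deterministic evolution without arrivals. For bounded measurable $f$, put
$$g(\omega)=\Lambda\int_0^\infty e^{-\Lambda t}f(\varphi_t\omega)\,dt .$$
This is the expected value of $f$ just before the next arrival. Along every trajectory of $\varphi$, including across departures, $g$ is Lipschitz in time. Its derivative is $\dot g=\Lambda(g-f)$ almost everywhere.

Let $Kg(\omega)$ be the expected value of $g$ just after an arrival to state $\omega$. Invariance means $QKg=Qf$, which is equivalent to
$$Q\dot g=\Lambda\,(Qg-QKg).\tag{12}$$

Write $\omega+v$ for $\omega$ with an added particle of a given class and weight $v$. By (2), $\Pr(W>v)=e^{-[H(\omega+v)-H(\omega)]}$. Hence
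$$e^{-H(\omega)}\Pr(W\in dv)=\partial_vH(\omega+v)\,e^{-H(\omega+v)}\,dv.\tag{13}$$

*Step 2: The service process.* Fix the classes, sizes, and weights of $k$ particles. For almost all weights, $H$ is differentiable, and the residual vector moves through the box $\prod_i(0,p_i]$ with constant velocity $-\nabla H$. Lines with this velocity enter through the faces $r_i=p_i$ and leave through the faces $r_i=0$, where particle $i$ departs. Integrating $\dot g$ along these lines gives
$$\int\dot g\,dr=\sum_{i=1}^k\partial_iH\int\big[g(\omega\setminus i)-g(\omega|_{r_i=p_i})\big]\,dr_{-i}.\tag{14}$$

Substitute (14) into (9). The $k$ summands contribute equally, which changes $1/k!$ into $1/(k-1)!$. The distinguished particle is integrated against $\sum_c\lambda_cG_c(dp)\,dw_i$. By (13), the factor $\partial_iH\,e^{-H}dw_i$ equals $e^{-H(\omega\setminus i)}$ times the law of an arriving weight. The two terms in (14) therefore sum to $\Lambda Qg$ and $\Lambda QKg$, respectively. Both converge absolutely because $g$ is bounded. This proves (12).

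*Step 3: The pricing process.* Fix the classes and sizes. The weight vector moves through the orthant with constant velocity $-(1/p_i)_i$. Along almost every such line,
$$\frac d{dt}\big(ge^{-H}\big)=\dot g\,e^{-H}+g\,e^{-H}\sum_i\frac{\partial_iH}{p_i}$$
almost everywhere. The product $ge^{-H}$ vanishes at infinity. On the exit face $w_i=0$, it equals $g(\omega\setminus i)e^{-H(\omega\setminus i)}$. Integrating along the lines gives
$$\int\dot g\,e^{-H}dw=\sum_{i=1}^k\frac1{p_i}\Big[\int g(\omega\setminus i)e^{-H(\omega\setminus i)}dw_{-i}-\int g\,\partial_iH\,e^{-H}dw\Big].$$

Substitute this into (9). The factor $1/p_i$ cancels the factor $p_i$ in $\nu$, so the distinguished particle is again integrated against $\sum_c\lambda_cG_c(dp)$. The first term sums to $\Lambda Qg$. By (13), the second sums to $\Lambda QKg$. This proves (12).

*Step 4: Long-run averages.* Without arrivals, either process empties in finite time. For the service process, this holds because the max-weight vector is nonzero and constant between departures. Hence the pre-arrival chain reaches the empty state in one step with positive probability from every state.

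A chain with an accessible atom and an invariant probability law has a unique such law, and its mean return time to the atom is finite [21, Chapter 10]. This gives the cycles. When the pre-arrival state has law $Q$, the expected integral of $f$ until the next arrival is $QKg/\Lambda=Qf/\Lambda$. Monotone convergence extends this to unbounded $f\ge0$. The renewal-reward theorem now gives (11). ∎

### A.4 Proof of Proposition 2

Under EM-Max, the sum of the FCTs over complete cycles equals $\int|\omega_t|\,dt$. Equations (10) and (11) give $D=L(s)/\Lambda$.

Let $L_n$ be the mean number of class-$n$ particles under $Q$. By (9), the mean number of those with sizes in $B$ is $(L_n/\rho_n)\,\lambda_n\int_Bp\,G_n(dp)$. Such flows arrive at rate $\lambda_nG_n(B)$. Applying (11) to their number proves size-neutrality with $\gamma_n=L_n/\rho_n$.

For EM-Share we use the classic insensitivity theorem [9, 11] in the following form. Let $\Psi$ be a positive function of the class counts, and serve flow $i$ at rate $x_i(S)=\Psi(S\setminus i)/\Psi(S)$. Suppose the quantities (4), with $\Psi$ in place of $\Phi_s$, are finite, and call them $Z_\Psi$ and $L_\Psi$. Then the scheduler is size-neutral and
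$$D=L_\Psi/\Lambda.\tag{15}$$
This also follows from Steps 1, 2, and 4 above: drop the weights, replace $e^{-H}$ by $\Psi$, and use $x_i(S)\Psi(S)=\Psi(S\setminus i)$ in place of (13). Taking $\Psi=\Phi_s$ completes the proof. ∎

### A.5 Proof of Theorem 1

Run the pricing process on the actual input, with independent exponential variables in (2). Let $W_i$ be the initial weight of flow $i$. Its weight at time $t\ge t_i$ is
$$w_i(t)=\Big[W_i-\frac{t-t_i}{p_i}\Big]^+,$$
so its particle lives for time $p_iW_i$.

Take any schedule of the first $k$ flows with capacity factor one, and let $z_i(t)$ be its rates. The function $z_i$ is supported on $[t_i,t_i+F_i]$ and has integral $p_i$. Therefore
$$F_i\ \ge\ \int\frac{t-t_i}{p_i}\,z_i(t)\,dt\ \ge\ p_iW_i-\int w_i(t)z_i(t)\,dt.\tag{16}$$

Suppose arrival $k+1$ finds the pricing process empty. Then the first $k$ particles all expire by time $t_{k+1}$, and
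$$\sum_{i\le k}p_iW_i=\int_0^{t_{k+1}}|\omega_t|\,dt.$$
By Assumption 1, the rates that the schedule gives to the flows in $\omega_t$ are feasible for that set. Hence $\sum_iw_i(t)z_i(t)\le h(\omega_t)$. Summing (16) proves (5). This argument is pathwise, so the schedule may depend on the entire input.

By Lemma 2, the indices $k$ for which (5) holds form an infinite sequence whose consecutive ratios tend to one. Since $\mathrm{OPT}_k$ is nondecreasing in $k$, equations (5), (10), and (11) give
$$\Lambda D^\star\ge\Big(1-\frac1s\Big)L(s)\quad\text{almost surely.}\tag{17}$$
Setting $s=1+\varepsilon$ and applying Proposition 2 proves (6). ∎

### A.6 Proof of Theorem 2

We first strengthen (17) for large factors. Assign each flow independently and uniformly to one of $q$ groups. Each group is an admissible Poisson input with rates $\lambda_n/q$. The quantities (4) depend on $(\rho,s)$ only through $\rho/s$. Thus (17), applied to one group with $s=2$, shows that its offline mean FCT is at least $qL(2q)/(2\Lambda)$.

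Every schedule restricts to a feasible schedule for each group, so the same lower bound holds for $D^\star$. That is,
$$L(2q)\le2\Lambda D^\star/q.\tag{18}$$

Put $u=1+\varepsilon/2$. In (8), use (17) on $[u,2]$. On each interval $[2^{l+1},2^{l+2}]$, use the monotonicity of $L$ and (18) with $q=2^l$. This gives
$$\ln Z(u)\le\Lambda D^\star\Big(\int_u^2\frac{dv}{v-1}+\sum_{l\ge0}2^{1-l}\ln2\Big)\le\Lambda D^\star\Big(\ln\frac2\varepsilon+3\Big).\tag{19}$$

Next, $\Psi_v\le\Phi_v$ for every $v$, which is the minimality property of [9]. Indeed, if it holds for the proper subsets of $S$, then the vector $(\Psi_v(S\setminus i)/\Phi_v(S))_i$ is dominated by the feasible vector (3). Hence $\Psi_v(S)\le\Phi_v(S)$.

Let $Z_B(v)$ and $L_B(v)$ be the quantities (4) for $\Psi_v$. Then $1\le Z_B(v)\le Z(v)$. Since $\Psi_v(S)=v^{-|S|}\Psi_1(S)$, the function $L_B$ is finite and nonincreasing for $v>1$, and (8) holds for the pair $(Z_B,L_B)$. With $s=1+\varepsilon$,
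$$L_B(s)\ln\frac su\le\int_u^sL_B(v)\frac{dv}v\le\ln Z_B(u)\le\ln Z(u).$$
Finally, $\ln(s/u)\ge1-u/s\ge\varepsilon/4$. Combining this with (15) and (19) proves the theorem. ∎

### A.7 Proof of Theorem 3

Let $M=\lceil\log_2(1/\varepsilon)\rceil$. On a unit-capacity link, let flows of size $4^l$ arrive at rate $8^{-l}$, for $l=1,\dots,M$. The load of the $l$ smallest sizes is $\sigma_l=1-2^{-l}$. The total load $\rho=\sigma_M$ satisfies $\rho\ge1-\varepsilon\ge1/2$.

Give preemptive priority to smaller sizes. By the M/G/1 preemptive priority formula [22], flows of size $4^l$ have mean FCT
$$\frac{4^l}{1-\sigma_{l-1}}+\frac{\sum_{j\le l}8^{-j}16^j}{2(1-\sigma_{l-1})(1-\sigma_l)}\le\frac{8^l}2+\frac{8^l}2=8^l.$$
Hence $\Lambda D^\star\le M$.

Now take a size-neutral scheduler with constant $\gamma$, and put $V=\sum_l8^{-l}16^l$. Flow $i$ contributes at most $p_iF_i$ to the time integral of the unfinished work. The time-average unfinished work is therefore at most $\gamma V$.

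It is also at least that of a work-conserving server of speed $1+\varepsilon$. By the Pollaczek–Khinchine formula [22], the latter equals
$$\frac{V}{2(1+\varepsilon-\rho)}\ge\frac V{4\varepsilon}.$$
Thus $\gamma\ge1/(4\varepsilon)$, and $\Lambda D=\gamma\rho\ge1/(8\varepsilon)\ge\Lambda D^\star/(8\varepsilon M)$. ∎
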